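# UNIFORM CONVERGENCE OF KERNEL ESTIMATORS OVER A WHOLE HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We study the kernel density estimator, and the numerator of the Nadaraya-Watson estimator, for independent, equally distributed observations in a separable Hilbert space. Let $\phi(h)$ bound the probabilities of the balls of radius $h$, and let $n\phi(h)/\log n\to\infty$. For compactly supported Lipschitz kernels, and responses with a bounded conditional exponential moment, the centered estimators converge uniformly over the whole space at the pointwise rate $(\log n/(n\phi(h)))^{1/2}$. No entropy condition is needed. For infinite dimensional Gaussian data and the naive kernel, we find the necessary and sufficient condition on the bandwidth for uniform convergence of the centered density estimator. Both results fail in $C[0,1]$. We also give bounds for two kinds of dependent samples.

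KEYWORDS: functional data, kernel estimation, uniform convergence, dimension-free bounds, small ball probabilities.

AMS SUBJECT CLASSIFICATION (2020): 62G07, 62G08, 62R10, 60E15.

## 1. Introduction

Kernel estimators for functional data are well understood at a fixed point: see Ferraty, Vieu [7] and Masry [15]. If the balls of radius $h$ have probability of order $\phi(h)$, Oliveira [18] shows that the centered estimators converge almost completely when $n\phi(h)/\log n\to\infty$, at the rate $(\log n/(n\phi(h)))^{1/2}$. However, an estimator is often evaluated at points that depend on the data, for example when searching for a modal curve as in Gasser, Hall, Presnell [8]. This calls for uniform convergence.

In $\mathbb R^d$ the rate above holds uniformly (Giné, Guillou [9], Einmahl, Mason [5], and Kim, Shin, Rinaldo, Wasserman [11] for singular laws). The proofs use Vapnik-Chervonenkis classes, and the constants depend on $d$. For functional data the reference result is that of Ferraty, Laksaci, Tadj, Vieu [6]. There the supremum is restricted to a totally bounded set, and $\log n$ is replaced by the entropy of this set at scale $\log n/n$. Entropy conditions remain standard: see Birke, Greger [4]. Learning theory provides dimension-free bounds of two types. Rademacher averages (Bartlett, Mendelson [2]) give an error $1/(\sqrt n\,\phi(h))$, which ignores the smallness of the variance. Margin bounds (McAllester [17] and, in optimal form, Larsen, Schalburg [12]) use the variance, but they compare the frequency of a set with the probability of a set with displaced boundary.

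We prove that in a Hilbert space the entropy can be dispensed with. For any distribution whose balls of radius $h$ have probability $O(\phi(h))$, any Lipschitz kernel supported by $[0,1]$, and independent samples with $n\phi(h)/\log n\to\infty$,
$$\sup_{x}\big|\widehat f_n(x)-\mathbb E\widehat f_n(x)\big|=O\Big(\Big(\frac{\log n}{n\phi(h)}\Big)^{1/2}\Big),$$
where $x$ ranges over the whole space. This follows from an inequality with a universal constant (Theorem 3.3), which also covers regression with conditionally subexponential responses. The rate cannot be improved even on the real line [9].

When $\phi$ decreases exponentially, the normalization by $\phi(h)$ requires a kernel with a jump at $1$, as otherwise $\mathbb E\widehat f_n$ tends to zero. We treat such kernels for laws with a bounded density with respect to an infinite dimensional Gaussian measure. For Gaussian data and the naive kernel the answer is complete (Theorem 3.8): the centered estimator converges uniformly if and only if
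$$\frac{n\phi(h)}{\log n+N(h)}\longrightarrow+\infty ,$$
where $N(h)$ is an explicit effective dimension. For Brownian motion in $L^2[0,1]$ this is again the pointwise condition of [18].

These results depend on the surrounding space. We exhibit a Gaussian element of $C[0,1]$ whose samples have the same mutual distances as Brownian samples in $L^2[0,1]$, and for which the uniform error diverges whenever $\phi(h)=n^{-a}$, $0<a<1$. The last section treats absolutely regular samples, and arbitrary designs with bounded, conditionally independent responses. We do not treat strong mixing samples, nor the bias of $\widehat f_n$.

The proof of Theorem 3.3 has two new ingredients. One is a contraction inequality in which only the observations inside the ball are counted (Lemma 2.1). The other shows that, although a ball may contain far more than $n\phi(h)$ observations, the excess lies very close to its boundary (Lemma 3.2). The construction of coverings by perceptron steps is due to Zhang [23]. Lemma 2.1 is related to an inequality of Guédon, Rudelson [10] for powers of linear forms, and Lemma 3.2 to the core-sets of Bădoiu, Clarkson [1]. In the Gaussian case we use the change of measure method of [17], with a prior adapted to the small ball problem.

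## 2. Definitions and assumptions

Let $(X_i,Y_i)$, $i\ge1$, be distributed as $(X,Y)$, where $Y$ is real and $X$ has law $\mu$ on a space $\mathbf S$. Unless otherwise stated, $\mathbf S$ is a separable Hilbert space. We write $B(x,h)$ for closed balls and put
$$Q(h)=\sup_{x\in\mathbf S}\mu(B(x,h)).$$
As in [18], for a bandwidth $h$ that may depend on $n\ge 2$, the estimators are
$$\widehat f_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nK\Big(\frac{\|x-X_i\|}h\Big),\qquad \widehat g_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nY_iK\Big(\frac{\|x-X_i\|}h\Big),$$
and $\widehat r_n=\widehat g_n/\widehat f_n$. Put
$$\Delta_n(x)=n\phi(h)\big(\widehat g_n(x)-\mathbb E\widehat g_n(x)\big).$$
The density estimator corresponds to $Y=1$. We will use the following assumptions.

**(K1):** $K$ is Lipschitz on $[0,\infty)$, with constant $M$, and vanishes on $[1,\infty)$.

**(K2):** $K(u)=\nu([u,\infty))$ for a finite signed measure $\nu$ on $[0,1]$.

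**(D1):** There is a constant $c_1$ such that $Q(h)\le c_1\phi(h)$ for every $h$.

**(M1):** There is a constant $M_1$ such that $\mathbb E(e^{|Y|/M_1}\mid X)\le2$.

Assumption **(K1)** includes the triangular and Epanechnikov kernels. The weaker **(K2)** also includes the naive kernel $I_{[0,1]}$. Assumption **(D1)** holds under the factorization $\mu(B(x,h))=f(x)\phi(h)$ of [18] when $f$ is bounded. It does not restrict $\mu$, since one may take $\phi=Q$. The Cramér condition of [18] implies **(M1)**, because its case $l=4$ forces $\mathbb E(Y^2\mid X)$ to be bounded.

Let $r(x)=\mathbb E(Y\mid X=x)$, chosen with $|r|\le M_1$, and let $\omega(x,h)=\sup_{y\in B(x,h)}|r(y)-r(x)|$. If $K\ge0$, then $|\mathbb E\widehat g_n-r\,\mathbb E\widehat f_n|\le\omega\,\mathbb E\widehat f_n$. Hence, wherever $\widehat f_n(x)>0$,
$$|\widehat r_n(x)-r(x)|\le\omega(x,h)+\frac{|\widehat g_n(x)-\mathbb E\widehat g_n(x)|+3M_1|\widehat f_n(x)-\mathbb E\widehat f_n(x)|}{\widehat f_n(x)}.\tag{1}$$
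So uniform bounds for $\Delta_n$ carry over to the regression.

The letters $C,c$ denote positive universal constants that may change from line to line, and $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs, independent of everything else. We say that $Z_n=O(u_n)$ almost completely if $\sum_n\mathrm P(|Z_n|>Au_n)<\infty$ for some $A$.

The two lemmas below use the same device. Let $y_1,\dots,y_m$ belong to the unit ball of a Hilbert space, let $v$ be a vector, and let $s>0$. If $|\langle v,y_i\rangle|>s$ for some $i$, take the first such $i$ and replace $v$ by $v-s\,\mathrm{sign}(\langle v,y_i\rangle)\,y_i$. We call this a *correction of size $s$*. It is described by an index and a sign, and it decreases $\|v\|^2$ by at least $s^2$. So after at most $\|v\|^2/s^2$ corrections all the inner products are at most $s$ in absolute value.

**Lemma 2.1.** *Let $y_1,\dots,y_n$ and a set $W$ lie in the unit ball of a Hilbert space. Let $a_i\in\mathbb R$, $b\in[0,2]$, $t_i(w)=\langle w,y_i\rangle-b$ and $D(w)=\sum_ia_i^2I_{\{t_i(w)>0\}}$. Then*
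$$\mathbb E\sup_{w\in W}\Big|\sum_{i=1}^n\varepsilon_ia_i\,t_i(w)^+\Big|\le C\Big(\log n\,\sup_{w\in W}D(w)\Big)^{1/2}.$$

Proof: Let $J=\lceil\log_2n\rceil$. Start from $v=w$. In stage $k=1,\dots,J$, make corrections of size $2^{-k}$ as long as possible. Let $m_k$ be their number and $w-z_k$ the resulting vector. Then
$$|t_i(w)-t_i(z_k)|\le2^{-k}\quad\text{for all }i,\qquad\sum_k4^{-k}m_k\le1.$$
Record the corrections and the ends of the stages. The record up to stage $k$ is a word of length $l_k=k+m_1+\dots+m_k$ in an alphabet of $2n+1$ letters, and
$$\sum_k4^{-k}l_k\le\tfrac49+\tfrac43<2.\tag{2}$$

Let $I_k$ be the set of $i$ for which $k$ is the first stage with $t_i(z_k)>2^{-k}$. This set is determined by the record up to stage $k$. The sets $I_k$ are disjoint, and $0<t_i(w)\le4\cdot2^{-k}$ for $i\in I_k$. An index outside all of them has $t_i(w)\le2/n$, so such indices contribute at most $2D(w)^{1/2}$ to the sum.

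Fix a possible record up to a stage $k$, with length $l$ and set $I_k$, and put $D_k=\sum_{i\in I_k}a_i^2$. Let $\xi$ be the supremum of $|\sum_{i\in I_k}\varepsilon_ia_it_i(w)|$ over the $w$ having this record. As the $t_i$ are affine,
$$\mathbb E\xi\le\mathbb E\Big\|\sum_{i\in I_k}\varepsilon_ia_iy_i\Big\|+2\,\mathbb E\Big|\sum_{i\in I_k}\varepsilon_ia_i\Big|\le3D_k^{1/2}.$$
Changing $\varepsilon_i$ changes $\xi$ by at most $8\cdot2^{-k}|a_i|$. By the bounded differences inequality, outside an event of probability $e^{-3lL}$,
$$\xi\le D_k^{1/2}\big(3+2^{-k}(96\,lL)^{1/2}\big).$$
If $L\ge\log(2n+1)$, these probabilities add up to at most $e^{-L}$ over all records. Outside their union, sum over the stages and use $\sum_kD_k\le D(w)$, (2) and the Cauchy-Schwarz inequality. For every $w\in W$ we get
$$\Big|\sum_i\varepsilon_ia_it_i(w)^+\Big|\le D(w)^{1/2}\big(3\sqrt J+\sqrt{192L}+2\big)\le C(L\,D(w))^{1/2}.$$
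Integration of this tail bound proves the lemma. ■

The next lemma uses Talagrand's majorizing measure theorem [21]. It states that every compact $T\subset\mathbb R^d$ has subsets $T_l$, with at most $2^{2^l}$ points, such that
$$\sup_{x\in T}\sum_{l\ge0}2^{l/2}\,\mathrm{dist}(x,T_l)\le C\,\mathbb E\sup_{x\in T}\langle g,x\rangle,\tag{3}$$
where $g$ is a standard Gaussian vector.

Put $t_x(y)=1-\|x-y\|^2$. Call $x$ *balanced* for $y_1,\dots,y_m$ if it lies in the convex hull of those $y_i$ that belong to $B(x,1)$.

**Lemma 2.2.** *Let $y_1,\dots,y_m\in\mathbf S$ and $L\ge\log(2m+1)$. There are families $\mathcal A_k$, $k\ge0$, of at most $\exp(C2^kL)$ subsets of $\{1,\dots,m\}$, with the following property. For every balanced $x$ there are $A_k\in\mathcal A_k$ and $e_k>0$ such that $\sum_k2^ke_k\le C$ and*
$$\{i:t_x(y_i)>e_k\}\subset A_k\subset\{i:t_x(y_i)>0\}.$$

Proof: For each $j$, let $U_j=\{i:\|y_i-y_j\|\le2\}$ and let $T^j$ be the convex hull of $\{y_i:i\in U_j\}$. For $T^j$ the right side of (3) is at most $C\sqrt L$. Fix corresponding subsets $T_l^j$.

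Given a balanced $x$, choose $j$ with $y_j\in B(x,1)$. All the indices of points of $B(x,1)$ are in $U_j$, so $x\in T^j$. Let $z_k$ be a nearest point to $x$ in $T^j_l$, where $l=k+\lceil\log_2L\rceil$. Let $d_k$ be the smallest positive multiple of $2^{-k}$ with $d_k\geq\|x-z_k\|$. By (3), $\sum_k2^{k/2}d_k\le C$.

Apply corrections of size $s_k=2^{-k/2}d_k$ to $x-z_k$, using the vectors $(y_i-y_j)/2$, $i\in U_j$. After at most $2^k$ of them we reach a vector $x-z_k'$ with $|\langle x-z_k',y_i-y_j\rangle|\le2s_k$ for all $i\in U_j$. In the right side of the identity
$$t_x(y_i)=t_x(y_j)+2\langle x-y_j,y_i-y_j\rangle-\|y_i-y_j\|^2,$$
round $t_x(y_j)\in[0,1]$ to a multiple of $4^{-k}$, and replace $x$ by $z_k'$ in the inner product. For $i\in U_j$, the resulting number $\tilde t_i$ differs from $t_x(y_i)$ by at most $e_k/2$, where $e_k=8s_k+2\cdot4^{-k}$. Thus $A_k=\{i\in U_j:\tilde t_i>e_k/2\}$ satisfies both inclusions, and $\sum_k2^ke_k\le C$.

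The set $A_k$ is determined by $j$, $z_k$, $d_k$, the corrections and the rounded value. So the number of possibilities is at most
$$m\,e^{2^{k+1}L}\,(4\cdot2^k+1)\,(2m+1)^{2^k}(4^k+1)\le\exp(C2^kL).\qquad■$$

## 3. Asymptotics for independent samples

In this section the pairs $(X_i,Y_i)$ are independent. We first recall three standard tools: symmetrization and contraction (Ledoux, Talagrand [13]), and Talagrand's concentration inequality (see Massart [16]).

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_n$ be independent and let $\mathcal F$ be a countable class of functions bounded by $b$. Put $Z=\sup_{f\in\mathcal F}|\sum_i(f(\xi_i)-\mathbb Ef(\xi_i))|$ and $R=\mathbb E\sup_{f\in\mathcal F}|\sum_i\varepsilon_if(\xi_i)|$.*

(a) *$\mathbb EZ\le2R$. For equally distributed $\xi_i$, also $R\le2\,\mathbb EZ+\sqrt n\sup_{f}|\mathbb Ef(\xi_1)|$.*

(b) *If $T\subset\mathbb R^n$ is bounded and the $\psi_i$ are $1$-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\sup_{t\in T}|\sum_i\varepsilon_i\psi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\varepsilon_it_i|$.*

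(c) *If $\sum_i\operatorname{Var}f(\xi_i)\le v$ for all $f$, then $\mathrm P\big(Z>C(\mathbb EZ+\sqrt{vu}+bu)\big)\le e^{-u}$ for all $u>0$.*

A metric space has *negative type* if its distance can be written as $d(x,y)=\|\Psi x-\Psi y\|^2$ for a map $\Psi$ into a Hilbert space. By Schoenberg [19], one then has $e^{-d(x,y)}=\langle\Phi x,\Phi y\rangle$ for a map $\Phi$ into the unit sphere of a Hilbert space. Hilbert spaces, and the spaces $L^p$ with $1\le p\le2$, have negative type.

In such a space put $s_x(y)=\langle\Phi x,\Phi y\rangle-e^{-1}$. Under **(K1)**, $K(d(x,y))$ is an $eM$-Lipschitz function of $s_x(y)^+$ that vanishes at $0$. So Lemma 3.1(b) gives, for fixed $a_i$ and $X_i$, and $x$ ranging over any set,
$$\mathbb E\sup_x\Big|\sum_i\varepsilon_ia_iK(d(x,X_i))\Big|\le2eM\,\mathbb E\sup_x\Big|\sum_i\varepsilon_ia_i\,s_x(X_i)^+\Big|.\tag{4}$$

### 3.1. Almost complete convergence

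Lemma 2.1 does not apply directly to (4), because the number of observations in a ball is not controlled by $Q$. For example, let $X$ be uniform on $m$ orthonormal vectors and let $h^2=1-1/n$. Every sample lies in a single ball of radius $h$, although $Q(h)\le n/m$ is arbitrarily small. The next lemma overcomes this.

**Lemma 3.2.** *Let $(X_i,Z_i)$ be independent and equally distributed, with $Z_i\ge0$ and $\mathbb E(e^{Z_i}-1\mid X_i)\le\delta\le1/2$. For $0<\eta\le1$ put*
$$G=\sup_{x\in\mathbf S}\sum_{i=1}^nZ_i\min\big(t_x(X_i)^+,\eta\big).$$
*Then, for every $L\ge\log(4n+1)$,*
$$\mathrm P\big(G>4\eta\delta nQ(1)+CL\big)\le4e^{-L},\qquad\mathbb EG\le4\eta\delta nQ(1)+CL.$$

Proof: Projecting $x$ onto the convex hull of the observations in $B(x,1)$ does not increase its distance to any of them. So only balanced $x$ need be considered.

Let $X_1',\dots,X_n'$ be an independent sample from $\mu$, and let $n'(x)$ be the number of its points in $B(x,1)$. For fixed $x$, Markov's inequality gives $\mathrm P(n'(x)\le2nQ(1))\ge1/2$. Hence $\mathrm P(G>u)$ is at most twice the probability that some balanced $x$ has a sum larger than $u$ and $n'(x)\le2nQ(1)$.

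We may generate the variables as follows. Draw $n$ pairs of points from $\mu$. Let fair coins decide which point of each pair is $X_i$ and which is $X_i'$. Then draw $Z_i$ given $X_i$. Condition on the $2n$ points and apply Lemma 2.2 to them. For a fixed subset $A$ of these points,
$$\mathbb E\exp\big(Z_iI_A(X_i)-2\delta I_A(X_i')\big)\le1.$$
Indeed, the expectation is at most $1$, $\frac12(1+\delta+e^{-2\delta})$ or $(1+\delta)e^{-2\delta}$, according as $A$ contains none, one or both points of the pair. So, outside an event of probability $\sum_ke^{-2^kL}\le2e^{-L}$,
$$\sum_iZ_iI_A(X_i)\le2\delta\sum_iI_A(X_i')+C2^kL\qquad\text{for all }k\text{ and all }A\in\mathcal A_k.$$

Suppose this holds, and let $x$ be balanced for the first sample with $n'(x)\le2nQ(1)$. Then $x$ is also balanced for the $2n$ points. For $s>0$, use the set $A_k$ with the first $k$ such that $e_k\le s$. Since $2^k\le1+\sum_j2^jI_{\{e_j>s\}}$, we find
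$$\sum_iZ_iI_{\{t_x(X_i)>s\}}\le4\delta nQ(1)+CL\Big(1+\sum_j2^jI_{\{e_j>s\}}\Big).$$
Integrating over $0<s<\eta$ and using $\sum_j2^je_j\le C$ gives the tail bound. The bound for $\mathbb EG$ follows from it. ■

**Theorem 3.3.** *Suppose* **(K1)** *and* **(M1)** *hold. For every law $\mu$ on a separable Hilbert space, every $h>0$ and every $L\ge\log(4n+1)$,*
$$\mathrm P\Big(\sup_{x\in\mathbf S}|\Delta_n(x)|>CMM_1\big(\sqrt{nQ(h)L}+L\big)\Big)\le5e^{-L}.$$

Proof: By scaling, take $h=M=M_1=1$. Then $|K(\|x-y\|)|$ and $s_x(y)^+$ are both at most $t_x(y)^+$. Put
$$D=nQ(1)+L,\qquad\eta=(L/D)^{1/2},\qquad T=2+\log(D/L)\le2/\eta.$$
We must bound the supremum by $C\sqrt{DL}$. Write $Y_i=Y_i'+Y_i''$, where $Y_i'=\max(-T,\min(Y_i,T))$, and split $\Delta_n=\Delta_n'+\Delta_n''$ accordingly.

*Step 1. The large responses.* We have $\mathbb E(e^{|Y''|}-1\mid X)\le2e^{-T}\le L/(2D)$. Hence $n\,\mathbb E|Y''K(\|x-X\|)|\le L$ for all $x$. Apply Lemma 3.2 to $Z_i=|Y_i''|$, with $1$ in place of $\eta$. It gives $\sup_x|\Delta_n''(x)|\le CL$, outside an event of probability $4e^{-L}$.

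*Step 2. The mean of the bounded part.* Lemma 3.2, applied to $Z_i=|Y_i'|/2$ with $\delta=1/2$, gives
$$\mathbb E\sup_x\sum_i|Y_i'|\min(t_x(X_i)^+,\eta)\le C(\eta D+L)\le C\sqrt{DL}.\tag{5}$$
Next take $Z_i=Y_i'^2/(16T)\le|Y_i|/2$. Since $y^2\le8e^{|y|/2}$, we have $e^{Z_i}-1\le Z_ie^{Z_i}\le e^{|Y_i|}/(2T)$. So the lemma applies with $\delta=1/T$, and
$$\mathbb E\sup_x\sum_iY_i'^2I_{\{t_x(X_i)>\eta\}}\le\frac{16T}\eta\Big(\frac{4\eta D}T+CL\Big)\le CD.\tag{6}$$
By Lemma 3.1(a) and (4),
$$\mathbb E\sup_x|\Delta_n'(x)|\le4e\,\mathbb E\sup_x\Big|\sum_i\varepsilon_iY_i'\,s_x(X_i)^+\Big|.$$
Write $s_x^+=\min(s_x^+,\eta)+(s_x-\eta)^+$. The first part is bounded by (5). For the second, condition on the sample and apply Lemma 2.1 with $w=\Phi x$, $y_i=\Phi X_i$, $a_i=Y_i'$ and $b=e^{-1}+\eta$. Jensen's inequality and (6) bound this part by $C\sqrt{D\log n}$. Therefore $\mathbb E\sup_x|\Delta_n'(x)|\le C\sqrt{DL}$.

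*Step 3. Concentration.* The functions defining $\Delta_n'$ are bounded by $T$. Their variances add up to at most $2nQ(1)$, because $\mathbb E(Y^2\mid X)\le2$. By continuity, $x$ may be restricted to a countable set. Lemma 3.1(c) gives, outside an event of probability $e^{-L}$,
$$\sup_x|\Delta_n'(x)|\le C(\sqrt{DL}+TL)\le C\sqrt{DL}.\qquad■$$

**Corollary 3.4.** *Suppose* **(K1)**, **(D1)** *and* **(M1)** *hold. If*
$$\frac{n\phi(h)}{\log n}\longrightarrow+\infty,\tag{7}$$
*then, almost completely,*
$$\sup_{x\in\mathbf S}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|+\sup_{x\in\mathbf S}|\widehat g_n(x)-\mathbb E\widehat g_n(x)|=O\Big(\Big(\frac{\log n}{n\phi(h)}\Big)^{1/2}\Big).$$
*The bound also holds simultaneously for all $h\in[e^{-n},1]$ with $n\phi(h)\ge\log n$.*

Proof: Take $L=5\log n$ in Theorem 3.3. For the last statement, apply the theorem to the $n^2+1$ bandwidths $e^{-j/n}$, $0\le j\le n^2$. Rounding $h$ down to one of them does not increase $Q(h)$, and changes each value of the kernel by at most $2M/n$. This changes $\Delta_n$ by at most $4MM_1$ when $\sum_i|Y_i|\le nM_1$, which fails with probability at most $(2/e)^n$. ■

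For $K\geq 0$, inequality (1) then gives the same rate for $\widehat r_n-r$, up to the bias $\omega(x,h)$, uniformly on the set where $\widehat f_n$ exceeds a given positive level.

**Corollary 3.5.** *Theorem 3.3 holds in every separable metric space of negative type, with $Q(4h)$ in place of $Q(h)$.*

Proof: Apply the theorem to the points $\Psi X_i$, with kernel $K(u^2)$ and bandwidth $\sqrt h$. The inverse image under $\Psi$ of a ball of radius $\sqrt h$ has diameter at most $4h$. ■

### 3.2. Gaussian data and discontinuous kernels

Let $\gamma$ be a centered Gaussian measure on $\mathbf S$. We use coordinates in an orthonormal basis of eigenvectors of its covariance, with eigenvalues $\lambda_j\ge0$.

**(D2):** Infinitely many $\lambda_j$ are positive, $\phi(h)=\gamma(B(0,h))$, and $\mu\le c_1\gamma$ for some constant $c_1$.

For small $h$, define $\theta>0$ and the effective dimension $N=N(h)$ by
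$$\sum_j\frac{\lambda_j}{1+2\theta\lambda_j}=h^2,\qquad N=\theta h^2.$$
Let $\tau_j=2\theta\lambda_j/(1+2\theta\lambda_j)$, so that $N=\frac12\sum_j\tau_j$. Put
$$\sigma^2=\sum_j\tau_j^2,\qquad\ell=\frac12\sum_j\log(1+2\theta\lambda_j)-N,\qquad V(x)=\sum_j\frac{\theta x_j^2}{1+2\theta\lambda_j}.$$
Then $\ell\geq0$, $\sigma^2\le2N$, and $\sigma\to\infty$ as $h\to0$. Sytaya's theorem [20] (see also Li, Shao [14]) states that
$$\phi(h)\sim\frac{e^{-\ell}}{\sqrt\pi\,\sigma},\qquad h\to0.\tag{8}$$

**Lemma 3.6.** *For $h$ small enough and every $x$, the function $W_x(y)=\theta\|x-y\|^2-N$ has, under $\gamma$, a density bounded at each $w\in\mathbb R$ by $2\phi(h)e^{w-V(x)}$.*

Proof: A Gaussian integration gives $\int e^{-W_x}d\gamma=e^{-\ell-V(x)}$. Under the probability proportional to $e^{-W_x}\gamma$, the coordinates are independent and Gaussian, with variances $\tau_j/(2\theta)$. So, for $\sigma\ge2$, the characteristic function of $W_x$ under this probability has modulus at most
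$$\prod_j(1+\tau_j^2t^2)^{-1/4}\le(1+t^2)^{-\sigma^2/4}\le(1+\sigma^2t^2/4)^{-1}.$$
By Fourier inversion the corresponding density is at most $1/\sigma$. The density under $\gamma$ is therefore at most $e^{w-\ell-V(x)}/\sigma$, and (8) concludes. ■

**Theorem 3.7.** *Suppose* **(K2)**, **(D2)** *and* **(M1)** *hold, that $h\to0$, and that*
$$\frac{n\phi(h)}{\log n+N(h)}\longrightarrow+\infty.\tag{9}$$
*Then, almost completely,*
$$\sup_{x\in\mathbf S}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|+\sup_{x\in\mathbf S}|\widehat g_n(x)-\mathbb E\widehat g_n(x)|=O\Big(\Big(\frac{\log n+N(h)}{n\phi(h)}\Big)^{1/4}\Big).$$

Proof: We may take $M_1=1$, $Y\ge0$ and $n$ large. Put
$$k=n\phi(h),\qquad\bar N=N+\log n,\qquad\eta=(\bar N/k)^{1/4}\longrightarrow0.$$
Note that $\bar N\le n$ and, by (8), $\ell\le\log n$. For a function $p$ write $\Delta(p)=\sum_i(Y_ip(X_i)-\mathbb E[Yp(X)])$. By **(K2)**, it suffices to prove that
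$$|\Delta(I_{\{W_x\le w\}})|\le Cc_1\eta k\qquad\text{for all }x\in\mathbf S,\ w\le0,\tag{10}$$
outside an event of probability $O(n^{-3})$.

*Step 1. Distant centers.* We have $\int e^{V/2}d\gamma=\prod_j(1-\tau_j/2)^{-1/2}\le e^N$. So $\max_iV(X_i)\le8\bar N$ outside an event of probability $c_1n^{-3}$. The function $\sqrt V$ is a norm, and $V\le\theta\|\cdot\|^2$. Hence, if $V(x)>16\bar N$, the ball $B(x,h)$ contains no observation, and (10) follows from Lemma 3.6.

For any other $x$, let $2^j\le1+V(x)<2^{j+1}$, and put
$$\kappa=\eta^22^j/\bar N\le1/4,\qquad a=\sqrt{\kappa N}\le\eta\sqrt{1+V(x)}.$$
There are at most $n$ values of $j$. Let $Z$ be an independent standard Gaussian variable, write $U=N+W_x(y)$, and define the smoothed indicators
$$p_w(y)=\mathrm P\big(W_x(y)+\sqrt{\kappa U}\,Z\le w\big),\qquad w\in\mathbb R.$$

*Step 2. Deviations of the smoothed indicators.* For $\lambda=\pm\eta$ and a Borel set $A$, put $\Lambda(A)=\lambda\Delta(I_A)-\lambda^2n\mu(A)$. As $e^{\lambda Y}-1-\lambda Y\le\lambda^2(e^Y-1)$, we have $\mathbb Ee^{\Lambda(A)}\le1$. For a real sequence $\xi$, let
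$$T_\xi(y)=\theta\|y\|^2-2\theta\sum_l\xi_ly_l,\qquad F(\xi)=\sup_{\beta\in\mathbb R}\Lambda(\{T_\xi\le\beta\}),$$
where a divergent series is given the value $0$. The quantiles of $T_\xi$ provide at most $2n+2$ sets such that each $\{T_\xi\le\beta\}$ lies between two of them whose measures differ by at most $1/n$. As $\mathbb E(Y\mid X)\le1$, the maximum of $\Lambda$ over these sets is at least $F(\xi)-2$. So $\mathbb Ee^{F(\xi)}\le Cn$.

Put $s^2=\kappa/(4\theta)$. Let $\pi_j$ be the product of the laws $\mathcal N(0,s^2(1+2\theta\lambda_l))$. Outside an event of probability $Cn^{-3}$, we have $\int e^Fd\pi_j\le n^5$ for all $j$ and both values of $\lambda$.

Let $\rho_x$ be the product of the laws $\mathcal N(x_l,s^2)$. Its relative entropy with respect to $\pi_j$ is
$$H=\frac12\sum_l\Big(\log(1+2\theta\lambda_l)-\tau_l+\frac{x_l^2}{s^2(1+2\theta\lambda_l)}\Big)=\ell+\frac{2V(x)}\kappa\le\log n+\frac{4\bar N}{\eta^2}.$$
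By Jensen's inequality, $\int F\,d\rho_x\le H+\log\int e^Fd\pi_j\le10\bar N/\eta^2$.

Under $\rho_x$, the variable $T_\xi(y)-T_\xi(x)$ is Gaussian with mean $U$ and variance $\kappa U$. So $p_w$ is the average of the indicators of the sets $\{T_\xi\le T_\xi(x)+N+w\}$. Since $\bar N/\eta^3=\eta k$, we obtain, for all remaining $x$ and all $w\in\mathbb R$,
$$|\Delta(p_w)|\le\eta n\int p_w\,d\mu+10\eta k.\tag{11}$$

*Step 3. Means of the smoothed indicators.* Let $\zeta=(1-\sqrt{1-2\kappa})/\kappa\in[1,1+\kappa]$. The formula $\int_0^\infty u^{-1/2}e^{-\alpha u-\beta/u}du=\sqrt{\pi/\alpha}\,e^{-2\sqrt{\alpha\beta}}$ gives
$$\int_0^\infty\frac{e^u}{\sqrt{2\pi\kappa u}}\,e^{-(u-v)^2/(2\kappa u)}\,du=\frac{e^{(v-|v|\sqrt{1-2\kappa})/\kappa}}{\sqrt{1-2\kappa}}\le\sqrt2\,e^{\zeta v}.$$
By Lemma 3.6, when $y$ has law $\mu$, the density of $W_x(y)+\sqrt{\kappa U}Z$ at $w$ is thus at most $3c_1\phi(h)\exp(-V(x)+a^2+\zeta w)$. Using $a^2\le\eta^2(1+V(x))$ we get, for $w\le0$,
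$$n\int p_{w+a}\,d\mu\le Cc_1k,\qquad n\int(p_{w+a}-p_{w-a})\,d\mu\le Cc_1k\,a\,e^{-V(x)/2}\le Cc_1\eta k.\tag{12}$$

*Step 4. Removing the smoothing.* We claim that, for $w\le0$,
$$|I_{\{W_x\le w\}}-p_w|\le3(p_{w+a}-p_{w-a}).\tag{13}$$
This is clear if $U=0$. Otherwise let $t=|W_x-w|/\sqrt{\kappa U}$ and $b=a/\sqrt{\kappa U}$. The left side equals $\mathrm P(Z>t)$, while
$$p_{w+a}-p_{w-a}\ge\mathrm P(t<Z\le t+b)\ge(1-e^{-tb-b^2/2})\,\mathrm P(Z>t).$$
Since $U\le N+|W_x-w|$, $a^2=\kappa N$ and $a\ge\kappa$, we have $tb+b^2/2\ge1/2$. This proves (13). It follows that
$$|\Delta(I_{\{W_x\le w\}})|\le|\Delta(p_w)|+3|\Delta(p_{w+a})|+3|\Delta(p_{w-a})|+6n\int(p_{w+a}-p_{w-a})\,d\mu,$$
and (11) and (12) give (10). ■

Condition (9) is also necessary, for every spectrum.

**Theorem 3.8.** *Suppose* **(D2)** *holds with $\mu=\gamma$, that $K=I_{[0,1]}$, and that $h\to0$. The following are equivalent:*

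(a) *condition (9) holds;*

(b) *$\sup_{x\in\mathbf S}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|\to0$ almost completely;*

(c) *$\sup_{x\in\mathbf S}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|\to0$ in probability.*

Proof: It remains to show that (c) implies (a). Convergence at $x=0$ forces $k=n\phi(h)\to\infty$, since $B(0,h)$ is empty with probability $(1-\phi(h))^n$. We will show that, for large $n$,
$$R:=\mathbb E\sup_x\Big|\sum_i\varepsilon_iI_{B(x,h)}(X_i)\Big|\ge c\min(k,N+\ell).\tag{14}$$
Here $x$ may be restricted to a countable dense set containing the centers used in Step 2.

*Step 1. The case $N+\ell\le66N$.* Let $G=\{-2\le W_0\le0\}$. By Lemma 3.6, $\gamma(G)\ge\phi(h)/2$. For a unit vector $e$ and $t\ge0$, the cap $\{y\in B(0,h):\langle y,e\rangle\ge t\}$ lies in $\{W_{te}\le-\theta t^2\}$, so its measure is at most $2\phi(h)e^{-\theta t^2}$. Hence
$$\mathbb E\big(\theta\langle X,e\rangle^2\mid X\in G\big)\le8.\tag{15}$$

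Put $m=\lfloor\min(k/4,N/2000)\rfloor$. With probability tending to $1$, at least $m$ observations fall in $G$. Condition on the set of their indices, and let $I$ consist of the first $m$. The $X_i$, $i\in I$, are then independent with law $\gamma(\cdot\mid G)$. Define
$$x=\frac3N\sum_{i\in I}\varepsilon_iX_i,\qquad x^{(i)}=x-\frac3N\varepsilon_iX_i.$$
For $i\in I$,
$$\theta\|x-X_i\|^2=\theta\|X_i\|^2\Big(1-\frac{6\varepsilon_i}N\Big)+E_i,\qquad E_i=\theta\|x\|^2-2\theta\langle x^{(i)},X_i\rangle.$$
For $N\ge6$, the first term is at most $N-6$ if $\varepsilon_i=1$, and at least $N+2$ if $\varepsilon_i=-1$. By (15),
$$\mathbb E|E_i|\le9m/N+2(72m/N)^{1/2}\le1/2.$$
So $|E_i|<2$ with probability at least $3/4$. In that case $X_i$ is strictly inside $B(x,h)$ if $\varepsilon_i=1$, and outside if $\varepsilon_i=-1$. Thus the terms with $i\in I$ have total mean at least $m/2-m/4$, and the other terms have mean zero. This gives $R\ge m/8$ for large $n$, hence (14).

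*Step 2. The case $N+\ell>66N$.* Consider the ellipsoid $\sum_jx_j^2/\lambda_j\le1$ in the coordinates with $\theta\lambda_j\ge16$. By comparison of volumes, it contains $m_0$ points at mutual distances at least $4\theta^{-1/2}$, where
$$\log m_0\ge\frac12\sum_j\log^+\frac{\theta\lambda_j}{16}\ge\frac12\sum_j\big(\log(1+2\theta\lambda_j)-33\tau_j\big)\ge\frac{N+\ell}2.$$
By the Cameron-Martin formula and symmetry, the balls of radius $h$ around these points have measure at least $e^{-1/2}\phi(h)$. The intersection of two of them lies in $\{W_z\le-4\}$, where $z$ is the midpoint of the centers. By Lemma 3.6, their symmetric difference therefore has measure at least $\phi(h)$.

Keep $m=\min(m_0,\lfloor e^{k/20}\rfloor)$ of the balls. With probability at least $1-m^2e^{-k/8}\to1$, each symmetric difference contains at least $k/2$ observations. The Sudakov minoration for random signs [21] states that $m$ vectors $t\in[-1,1]^n$ at mutual Euclidean distances at least $d$ satisfy $\mathbb E\max_t\sum_i\varepsilon_it_i\ge c\min(d\sqrt{\log m},d^2)$. With $d^2=k/2$ this gives (14).

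*Step 3. Conclusion.* Let $Z=\sup_x|\Delta_n(x)|$, with $Y=1$. By Lemma 3.1(a), $2\,\mathbb EZ\ge R-\sqrt k$. Suppose $(N+\ell)/k$ is bounded away from zero along a subsequence. By (14), so is $\mathbb EZ/k$. Lemma 3.1(c) then gives $\mathbb EZ^2\le C(\mathbb EZ)^2$ for large $n$. By the Paley-Zygmund inequality, $\mathrm P(Z\ge\mathbb EZ/2)\ge c$, which contradicts (c).

Hence $N+\ell=o(k)$. By (8), $\log n=\log k+\ell+\log\sigma+O(1)$, and this is also $o(k)$. ■

For the usual spectra, (9) is the same as (7). Suppose the positive eigenvalues, in decreasing order, satisfy $\sum_{j>m}\lambda_j=O(m\lambda_m)$. This holds if $\lambda_j\asymp j^{-a}$ with $a>1$, as for Brownian motion, and for geometric decay. With $m=\#\{j:2\theta\lambda_j\ge1\}$ we have $N=O(m)$ and $\ell\ge cm$. So $N=O(\log n)$ whenever $n\phi(h)\ge1$. In contrast, $\lambda_j\asymp1/(j\log^2j)$ gives $\ell\asymp m$ and $N\asymp m\log m$. Then (9) becomes $n\phi(h)/(\log n\,\log\log n)\to\infty$, and (7) does not suffice.

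### 3.3. The role of the norm

Corollary 3.5 covers $L^p$ for $1\le p\le2$, and it does not extend to $p>2$. Let $X$ be uniform on $n^3$ basis vectors of $\ell^p$, with $K(u)=(1-u)^+$, $h=3$ and $Y=1$. With probability tending to $1$ the observations are distinct. The values of $\Delta_n$ at the two points $\pm n^{-1/p}\sum_iX_i$ then differ by an amount of order $n^{1-1/p}$, which exceeds $\sqrt{n\log n}$.

Failures of uniform convergence over balls of Banach spaces go back to Topsøe, Dudley, Hoffmann-Jørgensen [22]. The following example separates the geometry of the data from that of the space. Let $J:L^2[0,1]\to C[0,1]$ be a linear isometry, which exists by the Banach-Mazur theorem. Let $\xi$ be a Brownian motion, $X=J\xi$, and $\phi(h)=\mathrm P(\|\xi\|_2\le h)$. By Anderson's inequality, $Q=\phi$ in both spaces.

**Theorem 3.9.** *Let $\mathbf S=C[0,1]$ and $X=J\xi$. Suppose $K$ is bounded, nonnegative, supported by $[0,1]$, and bounded away from zero on $[0,u]$ for each $u<1$. If $\phi(h)=n^{-a}$ with $0<a<1$, then $\sup_x\mathbb E\widehat f_n(x)\le\sup K$, but almost surely*
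$$\sup_{x\in\mathbf S}\widehat f_n(x)\ge n^{a^2/18}\quad\text{for all large }n.$$

Proof: The first statement follows from $Q=\phi$. Since $\log\phi(h)\sim-1/(8h^2)$ (see [14]), we have $\phi(uh)=n^{-a/u^2+o(1)}$ for fixed $u>0$. Put $\delta=a/16$ and $I=\{i\le n:\|\xi_i\|_2^2\le(1+\delta)h^2\}$. Almost surely, $\#I=n^{1-a/(1+\delta)+o(1)}$.

If $i,j\in I$ and $\|\xi_i-\xi_j\|_2^2>4(1-\delta)h^2$, the parallelogram identity gives $\|(\xi_i+\xi_j)/\sqrt2\|_2^2<4\delta h^2$. As $(\xi_i+\xi_j)/\sqrt2$ is a Brownian motion, such a pair exists with probability at most $n^{-2+o(1)}$. So almost surely, for large $n$, the set $\{X_i:i\in I\}$ has diameter at most $2h\sqrt{1-\delta}$.

The continuous function $x=\frac12(\max_{i\in I}X_i+\min_{i\in I}X_i)$ is then within $h\sqrt{1-\delta}$ of all these observations. Hence $\widehat f_n(x)\ge n^{a^2/(16+a)+o(1)}$. ■

## 4. Dependent samples

We first bound the regression error with no assumption on the joint law of the $X_i$. The stochastic term is local and is computed from the sample, so it also applies at points where balls are much lighter than $Q(h)$. Let $k(x,h)$ be the number of observations at distance less than $h$ from $x$.

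**Theorem 4.1.** *Let $\mathbf S$ be a separable metric space of negative type, and let $K\ge0$ satisfy* **(K1)**. *Suppose that, given $X_1,\dots,X_n$, the responses are independent, bounded by $M_1$, and have means $r(X_i)$. With probability at least $1-n^{-2}$,*
$$|\widehat r_n(x)-r(x)|\le\omega(x,h)+CMM_1\frac{\sqrt{k(x,h)\log n}}{\sum_iK(d(x,X_i)/h)}$$
*for all $x\in\mathbf S$ and $h\in[e^{-n},1]$ for which the denominator is positive.*

Proof: Take $M=M_1=1$ and condition on the $X_i$. It suffices to bound
$$S(x,h)=\sum_i(Y_i-r(X_i))K(d(x,X_i)/h).$$
For fixed $h$ and $1\le D\le n$, let $Z$ be the supremum of $|S(x,h)|$ over $\{x:k(x,h)\le D\}$. By Lemma 3.1(a), (4) and Lemma 2.1 with $b=e^{-1}$, we have $\mathbb EZ\le C\sqrt{D\log n}$. By Lemma 3.1(c), $Z\le C(\sqrt{D\log n}+\log n)$ outside an event of probability $n^{-6}$. Since also $Z\le2D$, the term $\log n$ may be dropped.

Take the union over $D$ and over the bandwidths $e^{-j/n}$, $0\le j\le n^2$. Rounding $h$ down to one of these does not increase $k(x,h)$, and changes $S(x,h)$ by at most $4k(x,h)/n$. ■

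Finally, suppose the pairs $(X_i,Y_i)$ are equally distributed and absolutely regular, with coefficients $\beta(q)$, and that $\mathbf S$ is again a Hilbert space.

**Theorem 4.2.** *Suppose* **(K1)** *and* **(M1)** *hold. For $1\le q\le n$ and $L\ge\log(4n+1)$,*
$$\mathrm P\Big(\sup_{x\in\mathbf S}|\Delta_n(x)|>CMM_1\big(\sqrt{nqQ(h)L}+qL\big)\Big)\le5qe^{-L}+n\beta(q).$$
*If* **(D1)** *also holds, $\widehat f_n-\mathbb E\widehat f_n$ and $\widehat g_n-\mathbb E\widehat g_n$ converge to zero almost completely, uniformly on $\mathbf S$, in each of the following cases:*

(a) *$\beta(q)$ decreases geometrically and $n\phi(h)/\log^2n\to\infty$;*

(b) *$\beta(q)=O(q^{-b})$ and $\phi(h)\ge n^{-1+\eta}$, where $b>2$ and $2/b<\eta<1$.*

Proof: Split the indices into their $q$ residue classes modulo $q$. A class has $m\le2n/q$ elements. By Berbee's lemma [3], its variables can be coupled with independent ones having the same marginals, so that the two sequences differ with probability at most $(m-1)\beta(q)$. Apply Theorem 3.3 to each class and add the bounds. (For $m=1$ the bound of that theorem is immediate from **(M1)**.)

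For the convergence take $L=4\log n$. In case (a), let $q$ be a large multiple of $\log n$. In case (b), let $q=\lceil n^s\rceil$ with $2/b<s<\eta$. ■
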